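\documentclass[aip,jcp,preprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\var}{var}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{A finite-sample central limit theorem for umbrella sampling with many windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The error bars of the eigenvector method for umbrella sampling (EMUS) rest on a central limit theorem in which the windows and the temperature are fixed and the trajectories become infinitely long. Here, we prove finite-sample versions of this theorem for the unmodified estimator with correlated samples. Their constants do not depend on the number of windows or on the free energy barriers. We apply them to a grid of $K^d$ windows with $n$ effective samples each, at fixed temperature and in the low temperature limit. Once $n\ge K^{1+\alpha}$ for a fixed $\alpha>0$, the relative error is $O(\sqrt{K/n})$ in every dimension $d$. Free energy differences between separated windows obey the central limit theorem once $n\gg K^{\min(d,2)}$. We show by example that this exponent cannot be lowered, and we give a formula for the bias that is responsible.
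\end{abstract}

\maketitle

\section{Introduction}

A free energy computed by molecular simulation is useful only together with an estimate of its error. In umbrella sampling,\cite{TV} separate simulations are confined to $L$ overlapping windows, and their output is combined by a nonlinear procedure such as the weighted histogram analysis method\cite{WHAM} or the multistate Bennett acceptance ratio (MBAR).\cite{MBAR} Thiede, Van Koten, Weare, and Dinner\cite{EMUS} introduced the eigenvector method for umbrella sampling (EMUS) for this step. They proved a central limit theorem (CLT) whose variance is a sum of contributions from the windows. In that theorem $L$ is fixed. However, $L$ must grow as the temperature falls, and it grows exponentially with the number of collective variables. One therefore needs to know how large the number $n$ of effectively independent samples per window must be, compared with $L$, before the theorem applies.

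Much of the later analysis is also asymptotic. Dinner \textit{et al.}\cite{Strat} bounded the limiting variance of EMUS. Every window contributes to their bound, which on a regular grid corresponds to a relative variance of order $L/n$. Li \textit{et al.}\cite{Li} proved a CLT for MBAR with correlated samples and fixed $L$. Papaspiliopoulos \textit{et al.}\cite{PSW} proved a CLT on fixed grids, and consistency on dense grids, for a functional extension of EMUS.

Two recent papers give finite-sample results. Lee, Santana-Gijzen, and Weare\cite{LSW} bound the relative error of EMUS when the samples are independent and weak overlaps are deleted from the overlap matrix. Their general bound (Corollary 3.4) requires $n$ to be of order $L^2$ times the size of the overlap graph, and it does not describe the distribution of the error. Micaletto\cite{Mic} proves a Berry--Esseen bound for MBAR with two states. For $L$ states and independent samples, his Theorem 13 bounds the error of linearization; with equal sample sizes, this bound is small compared with the standard deviation only if $n\gg L^2$. A CLT for an estimated stationary vector of growing dimension is also known in ranking,\cite{GSZ} for random graphs and weights of comparable size. In umbrella sampling the graph is local, and the weights can differ by exponentially large factors.

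Here, we bound the difference between the error of EMUS and its linearization, in units of the standard deviation. Our first bound uses only second moments. For well-overlapping windows with a bounded number of neighbors, it is small when $n\gg L$, and this is optimal. Our second bound exploits an effect that Thiede \textit{et al.} observed numerically: the error comes mainly from windows along pathways between the states of interest. We prove that on a grid of $L=K^d$ windows these pathways have mean length $O(K)$. As a result, $n\gg L^{2/d}$ suffices for the CLT when $d\ge2$, and little more than $L^{1/d}$ suffices for a small relative error. Gaussian bias functions and nonreversible samplers are allowed.

Section~\ref{sec:background} fixes notation, and Section~\ref{sec:exact} gives an exact formula for the error. We prove the two general bounds in Section~\ref{sec:analysis}. In Section~\ref{sec:scaling}, we apply them to grids and show that the resulting thresholds are sharp. Section~\ref{sec:conclusions} discusses what remains open.

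\section{Background on EMUS}\label{sec:background}

Let $\av{\cdot}$ denote the average over a probability distribution $\pi$. Let $\psi_1,\dots,\psi_L\ge0$ be bias functions with $0<\av{\psi_i}<\infty$ and $\sum_k\psi_k>0$. Window $i$ has distribution $\pi_i\propto\psi_i\pi$ and average $\av{\cdot}_i$. We write $\|\cdot\|_{p,i}$ for the norm of $L^p(\pi_i)$ and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Define
\[
 u^*=\frac{u}{\sum_k\psi_k},\qquad z_i=\frac{\av{\psi_i}}{\sum_k\av{\psi_k}},\qquad F_{ij}=\av{\psi_j^*}_i .
\]
The matrix $F$ is stochastic and $z_iF_{ij}=z_jF_{ji}$, so $z^\top F=z^\top$.

We consider quantities of the form
\begin{equation}\label{eq:B}
 B=\frac{\sum_i z_i\av{f_i}_i}{\sum_i z_i\av{g_i}_i},\qquad g_i\ge0,
\end{equation}
with a positive denominator. The choice $f_i=f^*$, $g_i=g^*$ gives $B=\av f/\av g$, which covers ensemble averages and ratios of probabilities. The constants $f_i=\delta_{ia}$, $g_i=\delta_{ir}$ give $B=z_a/z_r$. Free energy differences have the form $-k_BT\ln B$. We rescale all $f_i$ and $g_i$ by a common factor so that the denominator of \eqref{eq:B} is one.

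Given a trajectory $X^i_0,\dots,X^i_{N_i-1}$ in each window, let $\bar F_{ij}$, $\bar f_i$, and $\bar g_i$ be the trajectory averages of $\psi_j^*$, $f_i$, and $g_i$. Let $\bar z$ be any stationary probability vector of $\bar F$. The EMUS estimate is
\[
 \bar B=\frac{\sum_i\bar z_i\bar f_i}{\sum_i\bar z_i\bar g_i},
\]
with $\bar B=0$ if the denominator vanishes. When $\bar B\le0$, we give $\ln\bar B$ an arbitrary value. The following assumption is in force throughout.

\begin{assumption}\label{asm:basic}
The matrix $F$ is irreducible, the $L$ trajectories are independent, every $X^i_t$ has distribution $\pi_i$, and $f_i,g_i\in L^2(\pi_i)$.
{\rm The dependence within a trajectory is arbitrary. If the trajectories are only close in total variation to equilibrated ones, then by coupling it suffices to add the sum of these distances to the bounds in Section~\ref{sec:analysis}.}
\end{assumption}

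Put $\Delta=\bar F-F$ and $y_i=\av{f_i-Bg_i}_i$. Since $z^\top y=0$, the equation $(I-F)h=y$ has a solution. It is unique up to an additive constant, which does not affect $\Delta h$. Define
\begin{equation}\label{eq:zeta}
 \zeta_i=z_i\bigl[\bar f_i-B\bar g_i-y_i+(\Delta h)_i\bigr],\qquad S=\sum_i\zeta_i,\qquad \sigma^2=\sum_i\var\zeta_i .
\end{equation}
The $\zeta_i$ are independent, centered trajectory averages, and $S$ is the linear term of $\bar B-B$ computed by Thiede \textit{et al.}\cite{EMUS} In this notation, their Theorem VII.4 reads as follows. Suppose that the problem is fixed, that $N=\sum_iN_i\to\infty$ with the fractions $N_i/N$ tending to positive limits, and that the averages in each window obey a CLT. Then $\sqrt N(\bar B-B)$ has the same normal limit as $\sqrt N S$.

We measure a remainder $X$ on a scale $\tau$ by the subadditive quantity
\[
 \err_\tau(X)=\E\min\{1,|X|/\tau\}.
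\]
Below, $\tau$ is any positive number with $\tau\ge\sigma$. The main case is $\tau=\sigma$.

\section{An Exact Formula for the Error}\label{sec:exact}

In this section, we express the nonlinear part of the error through the linear errors of the window free energies. Fix a reference window $r$. For each $k$, let $h^k$ solve
\[
 z_i\bigl((I-F)h^k\bigr)_i=\delta_{ik}-\delta_{ir},\qquad\text{and put}\qquad J^k_{ij}=z_iF_{ij}(h^k_i-h^k_j).
\]
Then $J^k$ is the unit current from $k$ to $r$ in the electrical network with conductances $z_iF_{ij}$. (Micaletto\cite{Mic} uses an analogous network for MBAR.) Summing $\sum_jJ^k_{ij}=\delta_{ik}-\delta_{ir}$ over the windows with $h^k_i>t$ gives
\begin{equation}\label{eq:level}
 \sum_{i,j:\ h^k_i>t\ge h^k_j}J^k_{ij}\le1\qquad\text{for every }t.
\end{equation}
All terms in this sum are nonnegative, so $|J^k_{ij}|\le1$ for all $i$ and $j$.

Now define the random matrix
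\begin{equation}\label{eq:T}
 T_{ki}=z_i(\Delta h^k)_i=-\sum_{j:\,F_{ij}>0}J^k_{ij}\frac{\Delta_{ij}}{F_{ij}}.
\end{equation}
For $B=z_k/z_r$ we have $T_{ki}=\zeta_i/B$. Thus $T_{ki}$ is the linear error that window $i$ contributes to $\ln(z_k/z_r)$. Row $r$ of $T$ is zero. Column $i$, like $\zeta_i$, is centered and depends only on trajectory $i$.

The next lemma is a form of the classical perturbation identity for stationary vectors.\cite{Schw}

\begin{lemma}\label{lem:exact}
Let $w_i=\bar z_i/z_i$, and let $\one$ be the vector of ones. Then
\[
 (I-T)w=w_r\one\qquad\text{and}\qquad \sum_i\bar z_i(\bar f_i-B\bar g_i)=\zeta^\top w .
\]
In particular, if $I-T$ is invertible, then $(I-T)^{-1}\one$ is a multiple of $w$.
\end{lemma}

\begin{proof}
Stationarity gives $\bar z^\top\Delta=\bar z^\top(I-F)$. Hence $(Tw)_k=\bar z^\top(I-F)h^k=w_k-w_r$. Likewise $\bar z^\top\Delta h=\bar z^\top y$, which gives the second identity. If $I-T$ is invertible, then $w\ne0$ forces $w_r\ne0$.
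\end{proof}

To handle the denominator of $\bar B$, we introduce
\[
 \nu=\sum_iz_i\,\|\bar g_i-\av{g_i}_i\|_2 .
\]
This bounds the error that the denominator would have if $z$ were known. It vanishes for $B=z_a/z_r$.

\begin{lemma}\label{lem:reduce}
Let $v$ be a random vector that is a multiple of $w$ on an event $G$, and let $\varepsilon=\max_k\|(v_k-1)1_G\|_2$. For every constant $\mu$,
\[
 \err_\tau(\bar B-B-S-\mu)\le\P(G^c)+\frac2\tau\E\bigl[|\zeta^\top v-S-\mu|1_G\bigr]+6(\varepsilon+\nu)\Bigl(1+\frac{|\mu|}{\tau}\Bigr).
\]
\end{lemma}

\begin{proof}
Let $D=\sum_iv_iz_i\bar g_i$ and $x_i=z_i(\bar g_i-\av{g_i}_i)$. Then
\[
 D-1=\sum_iz_i\av{g_i}_i(v_i-1)+\sum_ix_i+\sum_i(v_i-1)x_i .
\]
On $G$, the first two sums have $L^2$ norms at most $\varepsilon$ and $\nu$, and the third has $L^1$ norm at most $\varepsilon\nu$. Since $\min(1,|x|)^2\le|x|$, the variable $Y=\min(1,|D-1|)1_G$ satisfies
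\[
 \|Y\|_2\le\varepsilon+\nu+\sqrt{\varepsilon\nu}\le\tfrac32(\varepsilon+\nu).
\]
In particular, $\P(Y>1/2)\le3(\varepsilon+\nu)$. On $G\cap\{Y\le1/2\}$, Lemma~\ref{lem:exact} gives $\bar B-B=\zeta^\top v/D$, and therefore
\[
 |\bar B-B-S-\mu|\le2|\zeta^\top v-S-\mu|+2|S+\mu|Y .
\]
The claim follows from the Cauchy--Schwarz inequality and $\|S\|_2\le\tau$.
\end{proof}

\section{Finite-Sample Analysis of the Error}\label{sec:analysis}

In this section, $C$ denotes an absolute constant.

\subsection{A Central Limit Theorem under Second Moments}

We measure the noise in window $i$ by its largest effect on a window free energy difference:
\[
 \eta_i=\max_k\|T_{ki}\|_2,\qquad \eta^2=\sum_i\eta_i^2 .
\]
By \eqref{eq:T}, $\eta_i\le\sum_{j\ne i:\,F_{ij}>0}\|\Delta_{ij}\|_2/F_{ij}$, however small the weights $z_i$ or the spectral gap of $F$ may be. Suppose, for instance, that each window overlaps a bounded number of others and that each overlap is estimated with relative variance $O(1/n)$. Then $\eta^2=O(L/n)$.

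Let $\gamma_i$ be the quadratic Wasserstein distance from $\zeta_i$ to the centered normal distribution with the same variance. It measures the accuracy of the CLT within window $i$.

\begin{theorem}[Finite-Sample CLT for EMUS]\label{thm:second}
Under Assumption~\ref{asm:basic},
\begin{equation}\label{eq:second}
 \err_\tau(\bar B-B-S)\le C(\eta+\nu).
\end{equation}
If $\sigma>0$ and $Z$ is standard normal, then every $1$-Lipschitz function $\varphi:\mathbb R\to[0,1]$ satisfies
\begin{equation}\label{eq:normal}
 \Bigl|\E\varphi\Bigl(\frac{\bar B-B}{\sigma}\Bigr)-\E\varphi(Z)\Bigr|\le C(\eta+\nu)+\frac1\sigma\Bigl(\sum_i\gamma_i^2\Bigr)^{1/2}.
\end{equation}
\end{theorem}

The proof combines Fredholm's expansion of a determinant\cite{Fred} with the orthogonality that underlies Hoeffding's decomposition.\cite{Hoef}

\begin{proof}
We may assume that $\eta\le1/2$. Let $v=\operatorname{adj}(I-T)\one$ and $G=\{\det(I-T)\ne0\}$. By Lemma~\ref{lem:exact}, $v$ is a multiple of $w$ on $G$. Since row $r$ of $T$ vanishes, $v_r=\det(I-T)$, so $\P(G^c)\le\|v_r-1\|_2$.

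First, we bound $v_k-1$. For a set of windows $A\ni k$, let $M_{k,A}$ be the determinant of $(T_{ij})_{i,j\in A}$ with column $k$ replaced by ones. Cramer's rule and multilinearity in the columns give
\[
 v_k=\sum_{A\ni k}(-1)^{|A|-1}M_{k,A},\qquad M_{k,\{k\}}=1 .
\]
The variable $M_{k,A}$ depends only on the trajectories in $A\setminus\{k\}$, and it vanishes when averaged over any one of them. The terms of the sum are therefore orthogonal. If $|A|=l$, Hadamard's inequality and the independence of the columns give
\[
 \E M_{k,A}^2\le l^l\prod_{i\in A\setminus\{k\}}\eta_i^2 .
\]
Summed over the sets $A\ni k$ of size $l$, the products are at most $\eta^{2(l-1)}/(l-1)!$. Since $l^l/(l-1)!\le le^l$ and $e\eta^2\le e/4<1$,
\[
 \E(v_k-1)^2\le\sum_{l\ge2}le^l\eta^{2(l-1)}\le C\eta^2 .
\]

Second, we treat the numerator:
\[
 \zeta^\top v-S=\sum_{|A|\ge2}(-1)^{|A|-1}\sum_{k\in A}\zeta_kM_{k,A}.
\]
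The inner sum depends only on the trajectories in $A$ and vanishes when averaged over any one of them. Different sets thus again give orthogonal terms. Moreover, $\zeta_k$ is independent of $M_{k,A}$. Hence
\[
 \E(\zeta^\top v-S)^2\le\sum_{|A|\ge2}|A|\sum_{k\in A}\E\zeta_k^2\,\E M_{k,A}^2
 \le\sigma^2\sum_{l\ge2}l^2e^l\eta^{2(l-1)}\le C\sigma^2\eta^2 .
\]
Lemma~\ref{lem:reduce} with $\mu=0$ now proves \eqref{eq:second}.

Finally, couple each $\zeta_i$ optimally to a normal variable $Z_i$ of the same mean and variance, independently for different $i$. Then $\|S-\sum_iZ_i\|_2^2=\sum_i\gamma_i^2$, and \eqref{eq:normal} follows.
\end{proof}

For a fixed problem with equilibrated trajectories and summable autocovariances, $\eta$, $\nu$, and $\sigma$ are $O(N^{-1/2})$. Taking $\tau$ of this order recovers the CLT of Thiede \textit{et al.}\cite{EMUS} In Theorem~\ref{thm:second}, however, the target, the windows, and the observable may all change with $N$.

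The result carries over to free energies. If $B>0$ and $\sigma>0$, then
\begin{equation}\label{eq:log}
 \err_\sigma\bigl(B\ln(\bar B/B)-S\bigr)\le\err_\sigma(\bar B-B-S)+8\sigma/B .
\end{equation}
To see this, let $Y=(|S|+\sigma)/B$, so that $\|Y\|_2\le2\sigma/B$ and $\P(Y>1/2)\le4\sigma/B$. If $Y\le1/2$ and $|\bar B-B-S|\le\sigma$, then $|B\ln(\bar B/B)-(\bar B-B)|\le BY^2$. The mean of $BY^2$ is at most $4\sigma^2/B$, which proves \eqref{eq:log}.

\subsection{A Bound That Weights Windows by Their Importance}

Every window contributes to $\eta$. By \eqref{eq:T}, however, $T_{ki}$ is small unless the current from $k$ to $r$ passes near $i$. We can take advantage of this when higher moments are available. Fix an integer $m\ge2$, and define
\[
 \|X\|_\star=\max_{p=2,\dots,2m}\bigl(\E|X|^p/p!\bigr)^{1/p}.
\]
Put $t_{ki}=\|T_{ki}\|_\star$, $t_i=\max_kt_{ki}$, and $s_i=\|\zeta_i\|_\star$, and suppose that the $s_i$ are finite. Our second bound involves
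\begin{equation}\label{eq:parameters}
 \lambda^2=\max_k\sum_it_{ki}t_i,\qquad s^2=\sum_is_i^2,\qquad b=\sum_is_it_i,\qquad \mu=\sum_i\E[\zeta_iT_{ii}].
\end{equation}
Note that $t_i\le\lambda$, $\sigma^2\le2s^2$, and $|\mu|\le2b$. The number $\mu$ will turn out to be the leading bias of EMUS.

The norm of $T$ need not be small when $\lambda$ is. We show instead that high powers of $T$ are small.

\begin{lemma}\label{lem:powers}
Let $x$ be a deterministic vector with all $|x_i|\le1$. Then
\begin{align}
 \|(T^lx)_k\|_2&\le(4l\lambda)^l &&(1\le l\le m),\label{eq:power1}\\
 \|\zeta^\top T^l\one\|_2&\le(4l+4)^{l+1}\lambda^{l-1}(\lambda s+b)&&(1\le l<m),\label{eq:power2}\\
 \|\zeta^\top T\one-\mu\|_2&\le8\lambda s .\label{eq:power3}
\end{align}
\end{lemma}

\begin{proof}
The second moment of $(T^lx)_k$ is at most
\[
 \sum_{i_1,\dots,i_{2l}}\bigl|\E\bigl[(T_{ki_1}T_{i_1i_2}\cdots T_{i_{l-1}i_l})(T_{ki_{l+1}}\cdots T_{i_{2l-1}i_{2l}})\bigr]\bigr| .
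\]
The factor in position $q$ depends only on trajectory $i_q$. Partition the $2l$ positions into blocks according to the value of $i_q$, and consider all terms with a given partition. By independence, the expectation factors over the blocks. It vanishes if some block is a singleton.

Otherwise, consider a block of size $p\ge2$ with index $i$, and let $T_{ji}$ be its first factor. By H\"older's inequality, the block contributes at most $p!\,t_{ji}t_i^{p-1}$. Here $j$ is either $k$ or the index of a block that starts earlier. We drop the condition that the indices of the blocks be distinct, and we sum over them in the reverse of the order in which the blocks start. At each step, the index being summed appears only in the bound for its own block, and
\[
 \sum_it_{ji}t_i^{p-1}\le\lambda^p\qquad\text{for every }j.
\]
The partition therefore contributes at most $\lambda^{2l}\prod_{\rm blocks}p!$.

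The sum of $\prod p!$ over the partitions of $M$ positions counts partitions whose blocks are each linearly ordered. Each of these arises by cutting an ordering of all $M$ positions into pieces, so the sum is at most $2^MM!\le(2M)^M$. Taking $M=2l$ proves \eqref{eq:power1}.

For \eqref{eq:power2}, we expand the square of $\sum\zeta_{i_0}T_{i_0i_1}\cdots T_{i_{l-1}i_l}$ in the same way, with $M=2l+2$. In a block with index $i$ that contains a factor $\zeta_i$, we use the bound $s_i$ for each such factor and $t_i$ for all others. We sum over the remaining blocks first, exactly as before. If both factors $\zeta$ lie in one block of size $p$, that block gives $\sum_is_i^2t_i^{p-2}\le s^2\lambda^{p-2}$, apart from the factorial. If they lie in different blocks, each gives $\sum_is_it_i^{p-1}\le b\lambda^{p-2}$, where $p$ is its size. The second moment is thus at most $(2M)^M(s^2\lambda^{M-2}+b^2\lambda^{M-4})$, which proves \eqref{eq:power2}.

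Finally,
\[
 \zeta^\top T\one-\mu=\sum_i\bigl(\zeta_iT_{ii}-\E[\zeta_iT_{ii}]\bigr)+\sum_{i<j}(\zeta_iT_{ij}+\zeta_jT_{ji}).
\]
The terms within each sum are orthogonal. The second moments of the two sums are at most $24\sum_is_i^2t_i^2\le24\lambda^2s^2$ and $8\sum_{i,j}s_i^2t_{ij}^2\le8\lambda^2s^2$. This proves \eqref{eq:power3}.
\end{proof}

\begin{theorem}[Linearization and Bias of EMUS]\label{thm:local}
Under Assumption~\ref{asm:basic}, for every integer $m\ge2$ with $s<\infty$,
\begin{equation}\label{eq:local}
 \err_\tau(\bar B-B-S-\mu)\le C(\lambda+\nu)\Bigl(1+\frac{s+b}{\tau}\Bigr)+4L^3(8m\lambda)^{m-1}.
\end{equation}
The same bound, increased by $2b/\tau$, holds for $\err_\tau(\bar B-B-S)$.
\end{theorem}

\begin{proof}
We may assume that $8m\lambda\le1$. If $\lambda=0$, then $T=0$ and Lemma~\ref{lem:reduce} applies with $v=\one$, so we also assume that $\lambda>0$.

First, we study the truncated series $\tilde v=\sum_{l=0}^{m-1}T^l\one$. Since $4m\lambda\le1/2$, Lemma~\ref{lem:powers} gives
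\begin{align*}
 \|\tilde v_k-1\|_2&\le\sum_{l\ge1}4l\lambda\,2^{1-l}=16\lambda\le1,\\
 \|\zeta^\top\tilde v-S-\mu\|_2&\le8\lambda s+\lambda(\lambda s+b)\sum_{l\ge2}(4l+4)^32^{2-l}\le C\lambda(s+b).
\end{align*}

Second, we bound the effect of truncation. Let $G$ be the event that $\sum_{k,i}|(T^m)_{ki}|\le\lambda/L$. By Markov's inequality and \eqref{eq:power1}, applied to coordinate vectors $x$,
\[
 \P(G^c)\le L^3(4m\lambda)^m/\lambda\le4L^3(8m\lambda)^{m-1}.
\]
On $G$, the matrix $I-T^m$ is invertible, and hence so is $I-T$. The vector $v=(I-T)^{-1}\one$ satisfies $v=\tilde v+T^mv$, so $|v-\tilde v|_\infty\le(2\lambda/L)|\tilde v|_\infty$. The $L^2$ norms of $|\tilde v|_\infty$ and $\sum_i|\zeta_i|$ are at most $2\sqrt L$ and $\sigma\sqrt L$. Therefore
\[
 \|(v_k-1)1_G\|_2\le20\lambda,\qquad \E\bigl[|\zeta^\top(v-\tilde v)|1_G\bigr]\le4\lambda\sigma .
\]
Lemma~\ref{lem:reduce} and $|\mu|\le2b$ now give both statements.
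\end{proof}

Suppose that, along a sequence of problems, $S/\sigma$ is asymptotically standard normal and the right-hand side of \eqref{eq:local} tends to zero for $\tau=\sigma$. Then Theorem~\ref{thm:local} gives an exact criterion: $(\bar B-B)/\sigma$ is asymptotically standard normal if and only if $\mu/\sigma\to0$.

\section{Scaling with the Number of Windows}\label{sec:scaling}

\subsection{Grids at Fixed and Low Temperature}

We now place $L=K^d$ windows, with $K\ge3$, at the points $i/K$ of the unit torus, where $i\in(\mathbb Z/K\mathbb Z)^d$. We write $|i-j|$ for the lattice distance, and we call a pair of nearest neighbors an edge. From here on, the positive constants $c$ and $C$ may depend on $d$, on the potential and constants in the next assumption, and on fixed exponents such as $p$, $m$, and $\alpha$. They do not depend on $K$, $n$, or the inverse temperature $\beta$.

\begin{assumption}\label{asm:grid}
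The following conditions hold.
\begin{enumerate}
\item $W$ is a fixed $C^2$ function on the torus whose critical points are nondegenerate. Either $\beta=1$ or $\ln^2K\le\beta\le K$. The numbers $z_i\exp(\beta W(i/K))$ are within a constant factor of one another.
\item $F_{ij}\ge c$ when $|i-j|=1$, and $\|\psi_j^*\|_{p,i}\le C_{p,A}\exp(-A|i-j|)$ for all finite $p$ and $A$.
\item Trajectory $i$ consists of $n$ states of a stationary Markov chain with kernel $P_i$. For a fixed $\varrho<1$, we have $\|P_iu\|_{2,i}\le\varrho\|u\|_{2,i}$ whenever $\av u_i=0$.
\item $f_i\ge0$ and $B>0$. For all finite $p$, $\sum_iz_i\|f_i\|_{p,i}\le C_pB$ and $\sum_iz_i\|g_i\|_{p,i}\le C_p$.
\end{enumerate}
{\rm The cases $\beta=1$ and $\beta\propto K$ correspond to the many-window and low temperature limits of Thiede \textit{et al.}\cite{EMUS} Condition 3 says that $n$ counts relaxation times. We do not estimate the cost of one relaxation time; see Dinner \textit{et al.}\cite{Strat} and Lee \textit{et al.}\cite{LSW} for such estimates.}
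\end{assumption}

The usual harmonic restraints are covered. Suppose that the collective variable $q$ has a density proportional to $\exp(-\beta W)$ up to bounded factors, and let $\psi_i=\exp(-\kappa K^2\operatorname{dist}(q,i/K)^2)$ for a fixed $\kappa>0$. Then $\sum_k\psi_k$ is bounded above and below. Since $\beta\le K$, we have $\beta W(q)=\beta W(i/K)+O(|x|)$, where $x=Kq-i$. Under $\pi_i$, the density of $x$ is therefore $\exp(-\kappa|x|^2+O(1+|x|))$. The requirements on $z_i$ and $\psi_j^*$ in conditions 1 and 2 follow by integration.

Condition 4 always holds for $B=z_a/z_r$. With harmonic restraints, it also holds for the ratio of the probabilities of any two unions of grid cells, however rare. Indeed, the indicator $u$ of the cell around $j/K$ is at most $C\psi_j$. Hence $\sum_iz_i\|u^*\|_{p,i}\le Cz_j$, while $\sum_iz_i\av{u^*}_i\ge cz_j$.

The geometric input is the following estimate, which we prove in Appendix~\ref{app:length}. Its left-hand side is the mean number of edges traversed by the current.

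\begin{lemma}[Length of the Current]\label{lem:length}
Under conditions 1 and 2 of Assumption~\ref{asm:grid}, $\sum_{{\rm edges}\ e}|J^k_e|\le CK$ for all $k$ and $r$.
\end{lemma}

\begin{theorem}[CLT for EMUS on Growing Grids]\label{thm:grid}
Let Assumptions~\ref{asm:basic} and~\ref{asm:grid} hold.
\begin{enumerate}
\item We have $\sigma^2\le CB^2K/n$. If $n\ge K^{1+\alpha}$ for a fixed $\alpha>0$, then
\[
 \E\min\{1,|\bar B/B-1|\}\le C\sqrt{K/n}.
\]
\item If $\sigma^2\ge cB^2/n$, then
\begin{equation}\label{eq:gridrate}
 \err_\sigma(\bar B-B-S)\le C\sqrt{K^{\min(d,2)}/n}.
\end{equation}
If in addition $n/K^{\min(d,2)}\to\infty$, then both $(\bar B-B)/\sigma$ and $(B/\sigma)\ln(\bar B/B)$ converge in distribution to a standard normal variable.
\item The condition $\sigma^2\ge cB^2/n$ holds for $B=z_a/z_r$ whenever $|a-r|$ and $n$ exceed a constant.
\end{enumerate}
\end{theorem}

\begin{proof}
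First, we recall the standard martingale decomposition of a trajectory average. Let $u\in L^p(\pi_i)$ be centered, with $p\ge2$. Interpolation between $L^2$ and $L^\infty$ gives $\|P_i^tu\|_{p,i}\le2\varrho^{2t/p}\|u\|_{p,i}$. Hence $\hat u=\sum_{t\ge0}P_i^tu$ satisfies $\|\hat u\|_{p,i}\le C\|u\|_{p,i}$, and
\begin{equation}\label{eq:martingale}
 \sum_{t=0}^{n-1}u(X^i_t)=\sum_{t=1}^n\bigl[\hat u(X^i_t)-P_i\hat u(X^i_{t-1})\bigr]+\hat u(X^i_0)-\hat u(X^i_n).
\end{equation}
By Burkholder's inequality,\cite{HH} the trajectory average of $u$ has $L^p$ norm at most $Cn^{-1/2}\|u\|_{p,i}$.

Second, we estimate the parameters of Section~\ref{sec:analysis}. The variable $T_{ki}$ is the centered trajectory average of
\begin{equation}\label{eq:u}
 u^k_i=z_i\sum_j(h^k_j-h^k_i)\psi_j^* .
\end{equation}
Because $\beta\le K$, every edge on a shortest path from $i$ to $j$ has conductance at least $cz_i\exp(-C|i-j|)$. Writing $|e-i|$ for the distance from $i$ to the edge $e$, we obtain
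\[
 z_i|h^k_j-h^k_i|\le C\exp(C|i-j|)\sum_{e:\,|e-i|\le|i-j|}|J^k_e| .
\]
Condition 2, with $A$ large, then gives
\begin{equation}\label{eq:ubound}
 \|u^k_i\|_{p,i}\le C\sum_e\exp(-|e-i|)\,|J^k_e| .
\end{equation}
Since $|J^k_e|\le1$, each of these norms is at most $C$. By Lemma~\ref{lem:length}, their sum over $i$ is at most $CK$.

In \eqref{eq:zeta} we may take $h=\sum_kz_ky_kh^k$. Thus $\zeta_i$ is the centered trajectory average of $u_i=z_i(f_i-Bg_i)+\sum_kz_ky_ku^k_i$. By condition 4, $\sum_k|z_ky_k|\le2B$, and
\begin{equation}\label{eq:ui}
 \max_i\|u_i\|_{p,i}\le CB,\qquad\sum_i\|u_i\|_{p,i}\le CBK .
\end{equation}
For each fixed $m$, it follows that
\begin{equation}\label{eq:sizes}
 \eta^2\le\frac{CK^d}n,\quad \lambda^2\le\frac{CK}n,\quad \nu^2\le\frac Cn,\quad \sigma^2\le2s^2\le\frac{CB^2K}n,\quad b\le\frac{CBK}n .
\end{equation}

Third, we apply the general bounds. If $n\ge K^{1+\alpha}$, choose $m\ge2+6d/\alpha$. The last term of \eqref{eq:local} is then at most $C\sqrt{K/n}$. Theorem~\ref{thm:local} with $\tau=\max(\sigma,B)\le CB$, together with $\E|S|\le\sigma$, proves part 1. For part 2, Theorem~\ref{thm:second} gives $\err_\sigma(\bar B-B-S)\le C\sqrt{K^d/n}$. If $n\ge K^2$, Theorem~\ref{thm:local} with $\tau=\sigma\ge cB/\sqrt n$ bounds the same quantity by
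\[
 C\sqrt{\frac Kn}\Bigl(1+\sqrt K+\frac K{\sqrt n}\Bigr)+\frac{CK}{\sqrt n}\le\frac{CK}{\sqrt n}.
\]
The last bound is trivial if $n<K^2$. This proves \eqref{eq:gridrate}.

To show that $S/\sigma$ is asymptotically normal, we apply \eqref{eq:martingale} to each $u_i-\av{u_i}_i$ and concatenate the $L$ independent martingales. Let all terms be divided by $n\sigma$. The total variance of the boundary terms is at most
\[
 C(n\sigma)^{-2}\sum_i\|u_i\|_{2,i}^2\le CK/n\to0,
\]
so the variance of the martingale tends to one. In window $i$, the sum of the conditional variances of the increments is a trajectory average of $(P_i\hat u_i^2-(P_i\hat u_i)^2)/(n\sigma^2)$. Hence the variance of the total conditional variance, like the sum of the fourth moments of the increments, is at most
\[
 Cn^{-3}\sigma^{-4}\sum_i\|u_i\|_{4,i}^4\le CK/n\to0 .
\]
A martingale array whose conditional variance tends to one in probability, and whose fourth moments sum to $o(1)$, is asymptotically standard normal.\cite{HH} Together with \eqref{eq:gridrate} and \eqref{eq:log}, this proves part 2.

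Finally, let $B=z_a/z_r$. Put $H=\sum_jh^a_j\psi_j^*$ and $\tilde h=Fh^a$, so that $\tilde h_i=\av H_i$. Let $\varepsilon=\max_iz_i\|H-\tilde h_i\|_{2,i}$. The increments in \eqref{eq:martingale} have variance
\[
 \|\hat u\|_{2,i}^2-\|P_i\hat u\|_{2,i}^2\ge\frac{1-\varrho}{1+\varrho}\|u\|_{2,i}^2 .
\]
Since $\zeta_i$ is the trajectory average of $Bz_i(H-\tilde h_i)$, we get $\sigma^2\ge cB^2\varepsilon^2/n$ for $n\ge C$. It remains to show that $\varepsilon\ge c$.

For neighbors $i$ and $j$, the distribution proportional to $\psi_i\psi_j^*\pi$ has bounded density with respect to both $\pi_i$ and $\pi_j$. Averaging $H$ over it shows that $z_i|\tilde h_i-\tilde h_j|\le C\varepsilon$. Summing along paths as for \eqref{eq:ubound}, we find $z_a|((I-F)\tilde h)_a|\le C\varepsilon$. On the other hand,
\[
 z_a\bigl((I-F)\tilde h\bigr)_a=z_a\bigl(F(I-F)h^a\bigr)_a=F_{aa}-F_{ra}.
\]
For a neighbor $j$ of $a$, the Cauchy--Schwarz inequality gives $F_{aa}\ge F_{aa}F_{jj}\ge F_{aj}F_{ja}\ge c$. Also $F_{ra}\le C\exp(-|a-r|)$. This proves part 3.
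\end{proof}

\subsection{Two Model Problems}

We first show that Theorem~\ref{thm:second} cannot be improved, using a one-dimensional model with a constant force. Let $\pi(x)\propto2^x$ on $\{0,\dots,L\}$, and let $\psi_i$ be the indicator of $\{i-1,i\}$. Draw $n$ independent samples in each window, and take $B=z_L/z_1$ and $r=1$. Here $\nu=0$ and $\eta^2\le CL/n$.

\begin{proposition}\label{prop:chain}
Let $L\to\infty$ and $L/n\to\vartheta\in[0,\infty)$. Then $(B/\sigma)\ln(\bar B/B)$ converges in distribution to a normal variable with mean $\sqrt{\vartheta/8}$ and variance one. If $\vartheta=0$, then $\err_\sigma(\bar B-B-S)\ge c\sqrt{L/n}$ for large $L$.
\end{proposition}

\begin{proof}
Let $2/3+x_i$ be the fraction of the samples in window $i$ that equal $i$. The $x_i$ are independent and centered, with variance $2/(9n)$. By Hoeffding's inequality, $\max_i|x_i|\to0$ in probability. When this maximum is less than $1/3$, the matrix $\bar F$ is irreducible and tridiagonal, and detailed balance gives
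\[
 \ln\frac{\bar B}B=\sum_{i<L}\ln\Bigl(1+\frac32x_i\Bigr)-\sum_{i>1}\ln(1-3x_i).
\]
An interior window contributes $\frac92x_i+\frac{27}8x_i^2+O(|x_i|^3)$. Thus $\sigma^2/B^2\sim9L/(2n)$, and $S/\sigma$ is asymptotically standard normal by Lyapunov's theorem. Since $\E x_i^4\le C/n^2$, Chebyshev's inequality gives
\[
 \frac{B\ln(\bar B/B)-S}{\sigma}=\frac B\sigma\,\frac{3L}{4n}\,(1+o(1))=\sqrt{\frac L{8n}}\,(1+o(1))
\]
in probability. This proves the first claim. The second follows because $\bar B-B\ge B\ln(\bar B/B)$ when $\bar B>0$.
\end{proof}

Our second model shows that the exponent $\min(d,2)$ in Theorem~\ref{thm:grid} is sharp. Let $\pi$ be uniform on the finite set consisting of the sites and the edges of $(\mathbb Z/K\mathbb Z)^d$. Let $\psi_i$ be the indicator of site $i$ together with its $2d$ edges. Take $B=z_a/z_r=1$, where $|a-r|=\lfloor K/2\rfloor$. Conditions 1, 2, and 4 of Assumption~\ref{asm:grid} hold with $\beta=1$ and any admissible $W$.

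\begin{proposition}\label{prop:torus}
In this model, there are reversible samplers satisfying condition 3 with $\varrho=1/2$ for which the following hold as $K\to\infty$.
\begin{enumerate}
\item If $d=1$ and $n=O(K)$, then $(\bar B-B)/\sigma$ is not asymptotically standard normal.
\item Let $d\ge2$, and put $R_K=\ln K$ for $d=2$ and $R_K=1$ for $d\ge3$. If $n\ge K^{1+\alpha}$ for a fixed $\alpha>0$ and $n=o(K^2/R_K)$, then $|\bar B-B|/\sigma\to\infty$ in probability.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $M=2d+1$. The function $u^k_i$ in \eqref{eq:u} equals $0$ at site $i$ and $-MJ^k_{ij}$ at the edge $\{i,j\}$. If $d=1$, every edge has $|J^a_e|\ge1/3$, so independent sampling gives $\sigma^2\ge cK/n\ge c$. Since $\bar B\ge0$, the variable $(\bar B-B)/\sigma$ is bounded below, which proves part 1.

For part 2, we compare independent sampling with a correlated sampler. For $i\ne a,r$, let $j(i)$ be a neighbor that maximizes $J^a_{ij}$. The currents out of $i$ sum to zero, so $J^a_{ij(i)}\ge0$. Define $\xi_i$ to be $M$ at site $i$, $-2$ at the edge $\{i,j(i)\}$, and $-1$ at the other edges of $i$. Then $\av{\xi_i}_i=0$, and
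\[
 \av{\xi_iu^k_i}_i=J^k_{ij(i)}+\sum_jJ^k_{ij}.
\]
For $k=a$, this equals $J^a_{ij(i)}$. For $k=i$, it is at least one, because $h^i$ is largest at $i$ by the maximum principle.

Let $\kappa=1/(2M^2)$, and sample window $i$ with the kernel
\[
 P_i(x,x')=\pi_i(x')\bigl(1+\kappa\xi_i(x)\xi_i(x')\bigr).
\]
Windows $a$ and $r$ are still sampled independently. The kernel is reversible, and its norm on centered functions is $\kappa\av{\xi_i^2}_i\le1/2$. The covariance of $u^a_i$ and $u^i_i$ at lag $t\ne0$ is
\[
 \kappa\bigl(\kappa\av{\xi_i^2}_i\bigr)^{|t|-1}\av{\xi_iu^a_i}_i\av{\xi_iu^i_i}_i\ge0 .
\]
Recall that $\mu=\sum_i\E[T_{ai}T_{ii}]$. Keeping only the lags $\pm1$, we see that the correlated sampler increases $\mu$ by at least $(\kappa/n)\sum_{i\ne a,r}J^a_{ij(i)}$.

For each integer $1\le l<|a-r|$, a unit current leaves the ball of radius $l$ around $a$. Hence $\sum_{|i-a|=l}J^a_{ij(i)}\ge1/(2d)$, and the increase in $\mu$ is at least $cK/n$. For each $K$, one of the two samplers therefore has $|\mu|\ge cK/n$. We choose that one.

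We have $s^2\le(C/n)\sum_e(J^a_e)^2$. The last sum is an effective resistance of the torus with unit resistors, so it is at most $CR_K$.\cite{LP} Thus $\sigma\le\sqrt2s=o(|\mu|)$, while $b\le C|\mu|$ by \eqref{eq:sizes}. Theorem~\ref{thm:local}, with $\tau=|\mu|$ and $m\ge2+6d/\alpha$, shows that $(\bar B-B)/\mu\to1$ in probability. This proves part 2.
\end{proof}

In the second case, the relative error tends to zero by Theorem~\ref{thm:grid}. Nevertheless, an interval of any fixed number of standard deviations around $\bar B$ misses $B$ with probability tending to one.

The form of $\mu$ suggests a remedy, namely Quenouille's bias correction.\cite{Que} Let $\bar B^{(1)}$ and $\bar B^{(2)}$ come from two independent, identically designed runs, and let $\bar B^{(12)}$ come from the pooled data. Pooling averages the linear terms and halves $\mu$. The bias therefore cancels in
\[
 2\bar B^{(12)}-\tfrac12\bigl(\bar B^{(1)}+\bar B^{(2)}\bigr),
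\]
which has the same linear term as $\bar B^{(12)}$. In the model above with $d\ge3$, both $s$ and $\sigma$ are of order $n^{-1/2}$. By \eqref{eq:local} and \eqref{eq:sizes}, the corrected estimator then obeys the CLT as soon as $n\gg K^{3/2}$.

\section{Conclusions}\label{sec:conclusions}

We have shown that the CLT for EMUS remains valid when the number of windows grows and the temperature falls. For well-overlapping windows with a bounded number of neighbors, the linearization is accurate when $n\gg L$, and neither this threshold nor the rate $\sqrt{L/n}$ can be improved in general. On grids, what matters is the length of the current between windows. Consequently, the power of $K$ that governs the effort per window does not grow with the number of collective variables beyond $d=2$. Over the class of problems in Assumption~\ref{asm:grid}, the threshold $K^{\min(d,2)}$ is sharp, up to a logarithmic factor when $d=2$.

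Several questions remain. Our examples for $d\ge2$ are at fixed temperature, and a particular low temperature problem may need fewer samples. We standardize by the exact $\sigma$ and have not analyzed its estimation from data when $L$ grows. Finally, our proofs use the independence of the rows of $\bar F$, so MBAR and replica exchange would require further arguments.

\appendix

\section{Length of the Current}\label{app:length}

Here, we prove Lemma~\ref{lem:length}. We slice the potential by level sets, as in earlier bounds on resistances\cite{BK} and on the lengths of electrical flows in expanders.\cite{KM,FKGS} At low temperature, we combine this device with a weighted Poincar\'e inequality of the kind used in the study of metastability.\cite{MS}

Let $\omega_i=\exp(-\beta W(i/K))$, and let $\omega_e=\sqrt{\omega_i\omega_j}$ for an edge $e=\{i,j\}$. Since $\beta\le K$, neighboring sites have comparable weights. For a function $h$ on the lattice, let $I_e$ be the open interval between $h_i$ and $h_j$, and let $|A|$ denote the length of a set $A\subset\mathbb R$. By conditions 1 and 2, there is a positive multiple $h$ of $h^k$ for which $|J^k_e|$ and $\omega_e|I_e|$ agree up to constant factors. We must show that $\sum_e\omega_e|I_e|\le CK$.

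By \eqref{eq:level}, $\sum_{e:\,t\in I_e}\omega_e|I_e|\le C$ for all $t$. Integrating over $t\in A$ gives
\begin{equation}\label{eq:energy}
 \sum_e\omega_e|I_e\cap A|^2\le C|A| .
\end{equation}

\subsection{Fixed Temperature}

For $\beta=1$, all weights are of order one. Order the values of $h$ as $h_{(1)}\ge\dots\ge h_{(L)}$. For $l=1,2,4,\dots$ with $l\le L/2$, put
\[
 l'=\min(2l,\lfloor L/2\rfloor+1),\qquad A=(h_{(l')},h_{(l)}),\qquad Y_l=\sum_e|I_e\cap A|.
\]
For $t\in A$, the set $\{h>t\}$ has between $l$ and $L/2$ sites. By the edge-isoperimetric inequality,\cite{BL} it has at least $cl^{1-1/d}$ boundary edges. Hence $Y_l\ge cl^{1-1/d}|A|$.

At most $Cl$ of the intervals $I_e$ meet $A$. The Cauchy--Schwarz inequality and \eqref{eq:energy} therefore give $Y_l^2\le Cl|A|\le Cl^{1/d}Y_l$. It follows that $\sum_lY_l\le C\sum_ll^{1/d}\le CK$. This covers the levels above $h_{(\lfloor L/2\rfloor+1)}$, and the same argument for $-h$ covers the rest.

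\subsection{Low Temperature}

Now let $\ln^2K\le\beta\le K$. The function $W$ has finitely many critical points. Let $\rho_i$ be the larger of $\beta^{-1/2}$ and the distance from $i/K$ to the nearest of them, and put $\theta_i=\beta\rho_i/K$. Then $1/K\le\theta_i\le C$, and neighboring sites have comparable values of $\theta_i$. We assign to each edge $e$ one of its endpoints $i$, and we write $\rho_e=\rho_i$ and $\theta_e=\theta_i$.

First, we derive the weighted Poincar\'e inequality. Every function $u$ on the lattice satisfies
\[
 \omega_e(u_i-u_j)^2\ge(\omega_e-\omega_i)u_i^2+(\omega_e-\omega_j)u_j^2,
\]
because the two sides differ by $(\sqrt{\omega_i}u_i-\sqrt{\omega_j}u_j)^2$. By nondegeneracy, $|\nabla W|$ is at least a constant times the distance to the critical points. Taylor's theorem thus gives
\[
 \sum_{e\ni i}\Bigl(\frac{\omega_e}{\omega_i}-1\Bigr)
 =\sum_{l=1}^d\Bigl[2\cosh\frac{\beta\,\partial_lW(i/K)}{2K}-2\Bigr]+O\Bigl(\frac\beta{K^2}\Bigr)
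 \ge c\theta_i^2-\frac{C\beta}{K^2}.
\]
Choose a large constant $R$ such that the right-hand side is at least $c\theta_i^2/2$ when $\rho_i>R\beta^{-1/2}$. Around each critical point, take a lattice cube $Q$ of side $O(K\beta^{-1/2})$, and at most $K$, containing all sites within distance $R\beta^{-1/2}$ of that point. The weights within each cube are comparable. Summing over the edges, we obtain
\begin{equation}\label{eq:poincare}
 \sum_i\omega_i\theta_i^2u_i^2\le C\sum_{e=\{i,j\}}\omega_e(u_i-u_j)^2+\frac{C\beta}{K^2}\sum_Q\sum_{i\in Q}\omega_iu_i^2 .
\end{equation}

Second, we apply \eqref{eq:poincare} to truncations of $h$. Let $h_Q$ be a median of $h$ on $Q$. Put $\phi(t)=\min_Q|t-h_Q|$ and $A_\ell=\{t:\phi(t)\le\ell\}$ for $\ell>0$, so that $|A_\ell|\le C\ell$. Take $u_i=\min(\phi(h_i),\ell)$. On $Q$, we have $u\le|\tilde u|$, where $\tilde u$ is $h-h_Q$ clipped to $[-\ell,\ell]$. The increments of both $u$ and $\tilde u$ along an edge $e$ are at most $|I_e\cap A_\ell|$.

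The function $\tilde u$ has median zero on $Q$, so the Poincar\'e inequality for a lattice cube gives
\[
 \sum_{i\in Q}\tilde u_i^2\le\frac{CK^2}{\beta}\sum_{e=\{i,j\}\subset Q}(\tilde u_i-\tilde u_j)^2.
\]
By \eqref{eq:energy}, the right-hand side of \eqref{eq:poincare} is therefore at most $C\ell$. Consequently,
\[
 \sum_{i:\,\phi(h_i)\ge\ell}\omega_i\theta_i^2\le C/\ell .
\]
If $I_e\not\subset A_\ell$, then either an endpoint $i$ of $e$ has $\phi(h_i)\ge\ell/2$, or else $|I_e\cap A_\ell|\ge\ell/2$. We use the last display for edges of the first kind and \eqref{eq:energy} for those of the second. This gives
\begin{equation}\label{eq:tail}
 \sum_{e:\,I_e\not\subset A_\ell}\omega_e\theta_e^2\le C/\ell .
\end{equation}
Combining \eqref{eq:tail} with \eqref{eq:energy} by the Cauchy--Schwarz inequality, we find
\begin{equation}\label{eq:scale}
 \sum_e\omega_e\theta_e\,|I_e\cap(A_{2\ell}\setminus A_\ell)|\le C\qquad\text{for every }\ell>0 .
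\end{equation}

Finally, we count the scales $\ell$ that matter. Divide the edges into classes according to the critical point nearest to the assigned endpoint and the number $\rho=2^j\beta^{-1/2}\le C$, $j\ge0$, for which $\rho\le\rho_e<2\rho$. Within a class, the smallest and largest weights satisfy $\ln(\omega_+/\omega_-)\le C\beta\rho^2$.

Let $\ell_0=1/(K^d\omega_+)$. The parts of the intervals $I_e$ that lie in $A_{\ell_0}$ contribute at most $CK^d\omega_+\ell_0=C$ to the sum of $\omega_e|I_e|$ over the class. By \eqref{eq:tail} and $\theta_e\ge1/K$, every edge of the class has $I_e\subset A_\ell$ once $\ell>CK^2/\omega_-$. This value is reached from $\ell_0$ in $O(\beta\rho^2+\ln K)$ doublings. By \eqref{eq:scale}, each doubling contributes at most $CK/(\beta\rho)$. Summing over the classes,
\[
 \sum_e\omega_e|I_e|\le C\sum_\rho\Bigl(1+K\rho+\frac{K\ln K}{\beta\rho}\Bigr)\le CK\Bigl(1+\frac{\ln K}{\sqrt\beta}\Bigr)\le CK .
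\]
This completes the proof of Lemma~\ref{lem:length}.

\end{document}
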